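# Short proofs of the label optimal regret bounds for online local learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the results of Awasthi, Charikar, Lai and Risteski (2015) on online local learning with $n$ items, $L$ labels and $T$ rounds. They showed that follow-the-regularized-leader with a log-determinant regularizer has regret $O(\sqrt{nLT})$. They also showed that no efficient algorithm has a better exponent of $L$, assuming that planted clique or planted dense subgraph is hard.

For the upper bound, we compare two consecutive iterates through the identity $B-A=A(A^{-1}-B^{-1})B$ and expand one square. This gives regret $4\sqrt{nLT}$ without a Hessian, an entropy inequality or a general regret theorem.

For the lower bound, we show that one run of the learner suffices. Its payoff is bounded above by a binomial variable with almost the same mean, so it is already concentrated. One lemma then gives both hardness theorems with their original parameters.

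## 1 Introduction

An online learner makes a sequence of predictions and is compared with the best fixed strategy in hindsight. When there are exponentially many strategies, the best regret attainable in polynomial time may exceed the best regret attainable at all. Online local learning, introduced by Christiano (2014), is a setting in which the size of this gap is understood, under standard hardness conjectures.

There are $n$ items and $L$ labels. In round $t\in[T]$ the learner sees two items $(i_t,j_t)$ and chooses a label for each. A table $\mathcal P_t:[L]^2\to[-1,1]$ is then revealed, and the learner collects the entry it chose. The table may depend on earlier rounds, but not on the learner's random choice in the current one. The learner has *regret* $r$ if its expected total payoff is always at least $\mathbb E[\mathrm{OPT}]-r$, where
$$\mathrm{OPT}=\max_{\ell:[n]\to[L]}\ \sum_{t=1}^T\mathcal P_t(\ell(i_t),\ell(j_t)).$$
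It is *efficient* if it runs in time polynomial in $n,L,T$.

Weighted majority over all labelings (Littlestone and Warmuth, 1994) has regret $O(\sqrt{nT\log L})$ but is not efficient. Christiano gave an efficient algorithm with regret $O(\sqrt{nL^3T})$. Awasthi et al. (2015) determined the right exponent of $L$; see also Lai (2015). We reprove their three theorems, keeping their numbering. The first two are lower bounds.

**Theorem 1** *(Informal).* An efficient learner with regret $O(\sqrt{nL^{1-\delta}T})$, for a constant $\delta>0$, yields a polynomial time test for planted cliques of size $N^{1/2-\Omega(\delta)}$ in $N$-vertex random graphs.

**Theorem 2** *(Informal).* Such a learner also yields a polynomial time test for planted dense subgraphs, in a sparse regime where this is conjectured to be hard.

The third is the matching upper bound.

**Theorem 3** *(Informal).* Christiano's algorithm has regret at most $4\sqrt{nLT}$.

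The algorithm and the encoding of a graph as a learning problem come from these earlier papers. Our contribution is the analysis.

### 1.1 Techniques

We know of two earlier analyses of the algorithm. Christiano (2014) proves strong concavity of the log-determinant using the entropy and total variation distance of Gaussians. Moridomi, Hatano and Takimoto (2017) extend this method to other online semidefinite programs. Awasthi et al. (2015) instead compute the Hessian, invert it, bound the resulting quadratic form, and invoke a general regret theorem of Hazan.

Both analyses control curvature along the segment between two iterates. We use only its endpoints. If $A$ and $B$ are consecutive iterates shifted by $I/L$, the gradients there differ by $W=A^{-1}-B^{-1}$, and the step is exactly $AWB$. In the inner product $\operatorname{tr}(X^{\top}AYB)$, the stability of the algorithm then follows from the nonnegativity of a square.

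Several ingredients are borrowed. Subtracting two optimality conditions is a standard device (see Nesterov, 2005). For $A=B$, our inner product gives the usual dual local norm of the log-determinant (see Tsai, Cheng and Li, 2023). The telescoping step is the be-the-leader argument of Kalai and Vempala (2005). The bound on the range of the regularizer is Christiano's, and Lemma 3 adapts the block summation of Awasthi et al.

In the lower bound, the difficulty is that regret controls only the *expected* payoff. Awasthi et al. first show that a good labeling exists with high probability. They then average polynomially many runs of the learner and apply Hoeffding and Chernoff bounds, with one proof for cliques and another for dense subgraphs. The recent reduction of Assos, Brahmbhatt and Hazan (2026), for a different online problem, also averages repeated runs.

We observe that no learner can beat the planted density $q$. Under the usual monotone coupling of random graphs, the payoff is at most a $\mathrm{Bin}(T,q)$ variable. Low regret says that the difference has small mean, so Markov's inequality applies to it. This removes the repetitions and the high-probability analysis of the best labeling. Cliques are the case $q=1$.

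### 1.2 The two planted problems

We write $N$ for the number of vertices, reserving $n$ for items. To sample $G(N,p,k,q)$, choose a uniformly random set $S$ of $k$ vertices. Then include each pair independently, with probability $q$ if it lies inside $S$ and $p$ otherwise. A test *distinguishes* this from $G(N,p)$ if it is correct with probability at least $4/5$ under each distribution, for all large $N$. Throughout, $k\to\infty$, and non-integer values of $k$ are rounded down.

#### 1.2.1 Planted clique

This is the case $p=1/2$, $q=1$, written $G(N,1/2,k)$.

**Conjecture 1.** For $\epsilon=\Omega(1)$, no polynomial time test distinguishes $G(N,1/2)$ from $G(N,1/2,N^{1/2-\epsilon})$.

#### 1.2.2 Planted dense subgraph

Awasthi et al. proposed the following sparse analogue.

**Conjecture 2.** Let $p=N^{-\alpha}$, $k=N^{1/2-\epsilon'}$ and $q=k^{-\alpha-\epsilon}$. Suppose that $\alpha,\epsilon,\epsilon'=\Omega(1)$, $\alpha\le 1/2$, $k=N^{\Omega(1)}$ and $p=o(q)$. Then no polynomial time test distinguishes $G(N,p)$ from $G(N,p,k,q)$.

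## 2 Computational lower bounds from a single run

Both lower bounds use the same test. Given a graph on $N$ vertices, set
$$L=\lceil 10N/k\rceil,\qquad n=\lfloor N/L\rfloor=\Theta(k),\qquad T=\binom n2=\Theta(k^2).$$
Fix disjoint vertex sets $C_1,\dots,C_n$ of size $L$, and identify the labels of item $i$ with the vertices of $C_i$. Present each pair $i<j$ once, in a fixed order. Its payoff table is the $0/1$ adjacency matrix between $C_i$ and $C_j$.

Run the learner once, and let $X$ be its total payoff. Answer *planted* if $X\ge\frac34qT$, and *random* otherwise. For an efficient learner this takes time polynomial in $N$.

**Lemma 1.** Let $0<p\le q/2$. Suppose the learner has regret $r=o(qk^2)$ for the values of $n,L,T$ above. Then the test errs with probability at most $16e^{-10}+o(1)$ under each of $G(N,p)$ and $G(N,p,k,q)$.

*Proof.* Every learner has $r\ge1/2$. Indeed, an adversary can pay $1$ for the learner's least likely answer in the first round, and pay nothing else in the whole game. Since $r=o(qT)$, it follows that $qT\to\infty$.

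Generate the graph from $S$ and independent uniform variables $U_e\in[0,1]$, one for each pair of vertices. A pair $e\subseteq S$ is an edge when $U_e\le q$, and any other pair is an edge when $U_e\le p$. In the random case take $S=\emptyset$.

Let $e_t$ be the pair of vertices that the learner chooses in round $t$. Condition on $S$, on the learner's coins, and on all the $U_e$ belonging to earlier tables. This fixes $e_t$ and $U_{e_1},\dots,U_{e_{t-1}}$. It leaves $U_{e_t}$ uniform, because different tables involve different pairs. Hence $U_{e_1},\dots,U_{e_T}$ are independent and uniform.

In the random case, therefore, $X\sim\mathrm{Bin}(T,p)$. Chebyshev's inequality gives
$$\Pr\left[X\ge\tfrac34qT\right]\le\frac{pT}{(qT/4)^2}\le\frac8{qT}=o(1).$$

In the planted case,
$$X\le Y:=\#\{t:U_{e_t}\le q\}\sim\mathrm{Bin}(T,q).$$
Each $C_i$ misses $S$ with probability at most $(1-L/N)^k\le e^{-10}$. Consider the labeling that picks the first vertex of $C_i\cap S$ whenever there is one. In each round its pair lies inside $S$ with probability at least $1-2e^{-10}$, and is then an edge with probability $q$. So $\mathbb E[\mathrm{OPT}]\ge(1-2e^{-10})qT$. Applying the regret guarantee to each graph and averaging, we get
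$$\mathbb E[Y-X]\le qT-(\mathbb E[\mathrm{OPT}]-r)\le 2e^{-10}qT+r.$$
Now apply Chebyshev's inequality to $Y$, and Markov's inequality to $Y-X\ge0$:
$$\Pr\left[X<\tfrac34qT\right]\le\Pr\left[Y<\tfrac78qT\right]+\Pr\left[Y-X>\tfrac18qT\right]\le\frac{64}{qT}+16e^{-10}+\frac{8r}{qT}.$$
The first and last terms are $o(1)$. ∎

To apply the lemma, suppose $r=O(\sqrt{nL^\beta T})$ with $\beta\le1$. Since $10N/k\le L\le 11N/k$, we have $r^2=O(k^3(N/k)^\beta)$. Thus $r=o(qk^2)$ whenever
$$(N/k)^{1+\beta}=o(Nq^2).\tag{1}$$

### 2.1 Hardness from planted clique

**Theorem 1.** Let $\epsilon=\Omega(1)$, $h=\omega(1/\log N)$ and
$$\beta=\frac{1-h}{\frac12+\epsilon}-1.$$
If an efficient learner has regret $O(\sqrt{nL^\beta T})$, then a polynomial time test distinguishes $G(N,1/2)$ from $G(N,1/2,N^{1/2-\epsilon})$.

*Proof.* Take $p=1/2$ and $q=1$. Then $(N/k)^{1+\beta}=N^{1-h}=o(N)$, so (1) holds and Lemma 1 applies. ∎

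**Corollary 1.** Let $\epsilon=\Omega(1)$. An efficient learner with regret $O(\sqrt{nL^{1-\epsilon}T})$ gives a polynomial time test distinguishing $G(N,1/2)$ from $G(N,1/2,N^{1/2-\epsilon/6})$. Under Conjecture 1, no such learner exists.

The arithmetic for this corollary and the next is in Appendix A.

### 2.2 Hardness from planted dense subgraph

**Theorem 2.** Let $p,k,q,\alpha,\epsilon,\epsilon'$ be as in Conjecture 2, let $h=\omega(1/\log N)$, and put
$$\beta=2\,\frac{\frac12-(\frac12-\epsilon')(\alpha+\epsilon)-h}{\frac12+\epsilon'}-1.$$
If an efficient learner has regret $O(\sqrt{nL^\beta T})$, then a polynomial time test distinguishes $G(N,p)$ from $G(N,p,k,q)$.

*Proof.* For large $N$ we have $p\le q/2$. Also $(N/k)^{1+\beta}=N^{1-2h}q^2=o(Nq^2)$, so (1) holds and Lemma 1 applies. ∎

**Corollary 2.** Let $\epsilon',\alpha,\epsilon=\Omega(1)$ with $\alpha\ge\epsilon$. An efficient learner with regret $O(\sqrt{nL^{1-\epsilon'-\alpha-\epsilon}T})$ gives a polynomial time test distinguishing $G(N,p)$ from $G(N,p,k,q)$, where
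$$p=N^{-\alpha/8},\qquad k=N^{1/2-\epsilon'/4},\qquad q=k^{-(\alpha+\epsilon)/8}.$$
Under Conjecture 2, no efficient learner has regret $O(\sqrt{nL^{1-\delta}T})$ with $\delta=\Omega(1)$.

## 3 Regret analysis of the log-determinant regularizer

We turn to the upper bound. Matrices have rows and columns indexed by $[n]\times[L]$, so they consist of $n^2$ blocks of size $L\times L$. Write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$.

Let $\mathcal K$ be the set of symmetric positive semidefinite matrices with nonnegative entries in which every block sums to $1$. This set is compact and convex. Each labeling $\ell$ gives a point $xx^\top\in\mathcal K$, where $x$ is the indicator vector of $\{(i,\ell(i)):i\in[n]\}$.

A *payoff matrix* is a matrix with entries in $[-1,1]$ that vanishes outside one block. Let $P_t$ be the payoff matrix with the table $\mathcal P_t$ in block $(i_t,j_t)$. Drawing two labels from that block of $M\in\mathcal K$ earns $\langle P_t,M\rangle$ in expectation.

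The regularizer is the concave function $\mathcal R(M)=\log\det(I+LM)$, whose gradient is $(M+I/L)^{-1}$. Applying $0\le\log(1+z)\le z$ to the eigenvalues of $LM$ gives
$$0\le\mathcal R(M)\le L\operatorname{tr}M\le nL\qquad\text{for }M\in\mathcal K.\tag2$$

> **Algorithm 1** (Follow-the-regularized-leader; Christiano, 2014). Fix $\nu>0$. In round $t$:
>
> 1. Let $M_t$ maximize $F_t(M)=\mathcal R(M)+\nu\sum_{s<t}\langle P_s,M\rangle$ over $\mathcal K$.
> 2. Play $(a,b)$ with probability $(M_t)_{(i_t,a),(j_t,b)}$.

Step 1 is a concave maximization under polynomially many linear and semidefinite constraints, so the algorithm is efficient by standard convex programming.

**Theorem 3.** Let $\nu=\frac12\sqrt{nL/T}$. For every sequence of payoff matrices and every $M\in\mathcal K$,
$$\sum_{t=1}^T\langle P_t,M\rangle-\sum_{t=1}^T\langle P_t,M_t\rangle\le4\sqrt{nLT}.$$
In particular, Algorithm 1 has regret at most $4\sqrt{nLT}$.

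### 3.1 Comparing consecutive iterates

Fix a round $t$, and put
$$P=P_t,\qquad A=M_t+I/L,\qquad B=M_{t+1}+I/L.$$
Since $A$ and $B$ are positive definite,
$$[X,Y]:=\langle X,AYB\rangle=\langle A^{1/2}XB^{1/2},A^{1/2}YB^{1/2}\rangle$$
is an inner product on all $nL\times nL$ real matrices.

**Lemma 2.** $\langle P,M_{t+1}-M_t\rangle\le\nu[P,P]$.

*Proof.* Let $W=A^{-1}-B^{-1}$. Then $AWB=B-A=M_{t+1}-M_t$, so
$$\langle X,M_{t+1}-M_t\rangle=[X,W]\qquad\text{for every }X.$$
The points $M_t$ and $M_{t+1}$ maximize $F_t$ and $F_{t+1}$ over the convex set $\mathcal K$. Hence
$$\langle\nabla F_t(M_t),M_{t+1}-M_t\rangle\le0\le\langle\nabla F_{t+1}(M_{t+1}),M_{t+1}-M_t\rangle.$$
Since $\nabla F_t(M_t)-\nabla F_{t+1}(M_{t+1})=W-\nu P$, subtracting gives $[W,W]\le\nu[P,W]$. Therefore
$$0\le[W-\nu P,\,W-\nu P]\le\nu^2[P,P]-\nu[P,W].$$
Dividing by $\nu$ proves the lemma. ∎

### 3.2 Bounding the regret

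**Lemma 3.** Every payoff matrix $P$ satisfies $[P,P]\le4$.

*Proof.* Let $P$ have entries $P_{ab}$ in block $(i,j)$. The matrices $A$ and $B$ have nonnegative entries, and each of their diagonal blocks sums to $2$. So
$$[P,P]=\sum_{a,b,c,d}P_{ab}P_{cd}\,A_{(i,a),(i,c)}B_{(j,d),(j,b)}\le\Big(\sum_{a,c}A_{(i,a),(i,c)}\Big)\Big(\sum_{b,d}B_{(j,d),(j,b)}\Big)=4.\qquad∎$$

*Proof of Theorem 3.* By the optimality of $M_t$ and the two lemmas,
$$F_{t+1}(M_{t+1})=F_t(M_{t+1})+\nu\langle P_t,M_{t+1}\rangle\le F_t(M_t)+\nu\langle P_t,M_t\rangle+4\nu^2.$$
Sum over $t$, and use (2) at both ends. For every $M\in\mathcal K$,
$$\nu\sum_t\langle P_t,M\rangle\le F_{T+1}(M)\le F_{T+1}(M_{T+1})\le nL+\nu\sum_t\langle P_t,M_t\rangle+4\nu^2T.$$
Divide by $\nu$ and note that $nL/\nu+4\nu T=4\sqrt{nLT}$. For the regret bound, let $M$ come from the best labeling and take expectations. ∎

**Remark.** Awasthi et al. state their bound as $O(\sqrt{D\gamma T})$, with $D\le nL$ and $\gamma\le4$. Here $D=\max_{\mathcal K}|\mathcal R|$, and $\gamma$ is the largest magnitude of $\langle P,(\nabla^2\mathcal R(M))^{-1}P\rangle$ over $M\in\mathcal K$ and payoff matrices $P$. Our proof does not use $\gamma$, but this formulation follows too.

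The bound on $D$ is (2). For $\gamma$, take $A=B=M+I/L$, for which the proof of Lemma 3 is unchanged. With all entries treated as separate variables, as in their paper, the Hessian is $X\mapsto-A^{-1}X^\top A^{-1}$, with inverse $X\mapsto-AX^\top A$. The quantity to bound is thus $|[P,P^\top]|$, which is at most $4$ by Lemma 3 and Cauchy–Schwarz.

Conversely, an all-ones block shows that $\gamma\ge1$. If $M$ is the average of $xx^\top$ over all labelings, then $LM$ has eigenvalue $1$ with multiplicity at least $n(L-1)$, so $D\ge n(L-1)\log2$. Hence $D\gamma=\Theta(nL)$ for $L\ge2$, and the two forms of the regret bound agree.

## 4 Conclusion and open problems

We have recovered the upper bound and both conditional lower bounds of Awasthi et al. from three short lemmas. The upper bound uses an inner product built from two consecutive iterates. The lower bounds use a binomial variable that dominates the payoff of a single run.

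Awasthi et al. asked whether subexponential time allows smaller regret, and whether the lower bound can be based on a worst-case assumption. Our proofs do not address either question. Lemma 2 relies on the gradient being a matrix inverse, and Lemma 1 relies on the tables being independent given the planted set.

## A Proofs of the corollaries

By Lemma 1, it is enough in each case to check (1) and $p\le q/2$.

*Proof of Corollary 1.* Here $p=1/2$, $q=1$, $\beta=1-\epsilon$ and $k=N^{1/2-\epsilon/6}$. So
$$(N/k)^{1+\beta}=N^{(2-\epsilon)(1/2+\epsilon/6)}\le N^{1-\epsilon/6}=o(N).\qquad∎$$

*Proof of Corollary 2.* Since $\alpha\ge\epsilon$, we have $q\ge k^{-\alpha/4}=pN^{\alpha\epsilon'/16}$, and so $p=o(q)$. With $\beta=1-\epsilon'-\alpha-\epsilon$,
$$(N/k)^{1+\beta}=N^{(2-\epsilon'-\alpha-\epsilon)(1/2+\epsilon'/4)}\le N^{1-(\alpha+\epsilon)/2}.$$
On the other hand, $k\le\sqrt N$ gives $Nq^2\ge N^{1-(\alpha+\epsilon)/8}$. This proves (1).

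For the last assertion we may assume $\delta\le1$. Taking $\epsilon'=\alpha=\epsilon=\delta/3$ gives values of $p,k,q$ covered by Conjecture 2. ∎
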